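\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf A Fixed-threshold Proof of Maximin Optimality for Two-phase Sampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-phase study measures its costly variables on a subsample, and this subsample often has to serve several parameters. Wang, Wang and Miao proposed to choose the sampling rule that maximizes the smallest relative efficiency gain among the parameters. Their main theorem identifies this rule as a truncated Neyman allocation whose weights solve a finite-dimensional problem. Their proof applies a minimax theorem on an infinite-dimensional set of rules. This paper gives a short direct proof. We increase one of the optimal weights while holding the truncation threshold fixed. One chain of inequalities bounds the corresponding efficiency gain, and monotone convergence removes the perturbation. The argument needs no minimax or separation theorem, no topology on the set of rules, and no regularity of the threshold as a function of the weights. It allows unbounded or vanishing conditional variances and nonunique optimal weights, and it also shows that the optimal rule is unique.
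\end{abstract}

\section{Introduction}

In many cohort studies, routine records are available for everyone, whereas an assay or a chart review is affordable for only some of the subjects. A two-phase design uses the records to decide who receives the costly measurement. When the study has several targets, a choice that is good for one of them can be poor for another, and the design has to make a compromise.

For a single target, the basic result is the allocation of \citet{neyman1934}, which samples in proportion to a conditional standard deviation. \citet{gilbert2014} and \citet{chen2022} develop allocations of this kind for means and regression coefficients in two-phase studies. For several targets and finitely many strata, \citet{chromy1987} and \citet{bethel1989} study allocation under multiple variance constraints, and the latter expresses the optimum through Kuhn--Tucker multipliers. \citet{yang2025} minimize a sum of variances with prespecified weights in stratified multiwave designs. \citet{wang2023} allow an arbitrary first-phase variable and maximize the smallest relative gain over a benchmark design. Their main result, Theorem~2, shows that the solution is a truncated Neyman allocation for a weighted sum of conditional variances, and that the weights can be found by minimizing an explicit function on a simplex.

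The proof in \citet{wang2023} is the only one we know of at this level of generality; our numbering and comments refer to its arXiv version. It exchanges a maximum and a minimum by the theorem of \citet{sion1958} and then solves the inner problem. Two difficulties arise on this route. First, the exchange is justified there by compactness and continuity in the $L_2$ norm, and both can fail when the first-phase variable is continuous (Example~\ref{ex:topology}). The natural repair uses weak compactness and weak semicontinuity of an extended-valued integral functional. Second, equality of the two optimal values does not yet show that the proposed rule is maximin. To conclude this, one also shows that a maximin rule exists and that the inner problem has only one solution.

This paper verifies the optimality of the proposed rule directly, so that neither difficulty occurs. The contributions are the following.
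\begin{itemize}
\item We prove Theorem~2 of \citet{wang2023} from two elementary facts: the function $a^2/x+\tau^2x$ is minimized over $x\in[0,1]$ at $\min\{1,a/\tau\}$, and expectations pass to increasing limits of nonnegative functions. Their Theorem~1, on a scalar parameter, is obtained along the way.
\item We add no assumptions. Optimal weights on the boundary of the simplex, multiple optimal weights, and unbounded or vanishing variances need no separate treatment. The existence and uniqueness of the maximin rule and the equality of the two optimal values are consequences of the same argument.
\end{itemize}

Two ideas in the proof are classical. One is the pointwise maximization of a Lagrangian, as in \citet{everett1963}. The other is to move a minimizer slightly and evaluate the best response to the moved point. This device appears in proofs of the minimax theorem for strictly convex or concave payoffs (\citealp[Chapter~1]{karlin1959}; \citealp[Chapter~VI]{ekeland1976}) and underlies the envelope theorem of \citet{danskin1967}. Those arguments obtain a limit of the best responses from compactness. Our observation is that, in the sampling problem, the best responses are explicit and monotone if the threshold is held fixed and they are allowed to exceed the budget.

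\section{Two-phase design and maximin criterion}\label{sec:setup}

Let $V$ be the variable recorded for all subjects in the first phase. A \emph{sampling rule} is a measurable function $\rho$ with values in $[0,1]$, where $\rho(V)$ is the probability of entering the second phase. We suppress the argument $V$ inside expectations. Given a budget $\varpi\in(0,1]$, the set of \emph{feasible} rules is
\[
\cP=\{\rho: 0\le\rho\le1,\ E[\rho]\le\varpi\}.
\]
We use the conventions $0/0=0$, $a/0=\infty$ for $a>0$, and $0\cdot(\pm\infty)=0$.

Let $(\psi_1,\dots,\psi_d)$ be the full-data efficient influence function of a $d$-dimensional parameter, and let $\sigma_j(V)=\{\Var[\psi_j\mid V]\}^{1/2}$. In a nonparametric model, the $j$th component has efficiency bound $E[\sigma_j^2/\rho]+\Var[E(\psi_j\mid V)]$ under the rule $\rho$ \citep{tsiatis2006,wang2023}. Write $b_j$ for this bound under a benchmark rule $\rho_0$, and put $\xi_j=E[\sigma_j^2/\rho_0]$. The relative gain for the $j$th component and the maximin criterion are
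\begin{equation}\label{eq:gain}
g_j(\rho)=b_j^{-1}\left(\xi_j-E\left[\frac{\sigma_j^2}{\rho}\right]\right)\in[-\infty,\infty),
\qquad
M(\rho)=\min_{1\le j\le d}g_j(\rho).
\end{equation}
The design problem is to maximize $M$ over $\cP$. The efficiency bound serves only to motivate \eqref{eq:gain}. The proofs apply to any nonnegative measurable functions $\sigma_j$ and any constants $\xi_j$ and $b_j$ that satisfy the following condition.

\begin{condition}\label{cond:moment}
For $j=1,\dots,d$, we have $E[\sigma_j^2]<\infty$, $\xi_j\in\mathbb{R}$ and $0<b_j<\infty$.
\end{condition}

\section{Optimal sampling rules}\label{sec:design}

\subsection{Optimal design for fixed weights}

For weights $w\in[0,\infty)^d$ and a threshold $\tau>0$, define
\[
\sigma_w=\Big(\sum_{j=1}^d w_jb_j^{-1}\sigma_j^2\Big)^{1/2},
\qquad
L_{w,\tau}(\rho)=\sum_{j=1}^d w_jg_j(\rho)+\tau^2(\varpi-E[\rho]).
\]
The Lagrangian $L_{w,\tau}$ replaces the budget constraint by a price $\tau^2$ per unit of sampling. It can therefore be maximized separately at each value of $V$.

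\begin{lemma}\label{lem:pointwise}
Under Condition~\ref{cond:moment}, let $w\in[0,\infty)^d$ and $\tau>0$. Among all sampling rules, feasible or not, $\min\{1,\sigma_w/\tau\}$ is the almost surely unique maximizer of $L_{w,\tau}$, and the maximum is finite.
\end{lemma}

The proof is in Section~\ref{sec:prooflemma} of the Supplementary Material. If the maximizer spends exactly the budget, it also maximizes $\sum_jw_jg_j$ over $\cP$, because the last term of $L_{w,\tau}$ is zero at this rule and nonnegative on $\cP$. The case $d=1$ is Theorem~1 of \citet{wang2023}.

\subsection{Maximin design for several parameters}

Let $\cW=\{w\in[0,\infty)^d:\sum_jw_j=1\}$, with vertices $e_1,\dots,e_d$. The candidate rules are defined through the following condition.

\begin{condition}\label{cond:threshold}
For each $w\in\cW$, there is a number $\tau_w>0$ with $E[\min\{1,\sigma_w/\tau_w\}]=\varpi$.
\end{condition}

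Both conditions are part of the setting of Theorem~2 of \citet{wang2023}; see Section~\ref{sec:conditions}. If several values of $\tau_w$ are available, fix any one. For $w\in\cW$, put
\[
\rho_w=\min\{1,\sigma_w/\tau_w\},
\qquad
H(w)=\sum_{j=1}^dw_jb_j^{-1}\xi_j-E\big[\sigma_w\max\{\sigma_w,\tau_w\}\big].
\]
Since $\sigma_w^2/\rho_w=\sigma_w\max\{\sigma_w,\tau_w\}$ and $E[\rho_w]=\varpi$, we have
\begin{equation}\label{eq:identity}
H(w)=\sum_{j=1}^dw_jg_j(\rho_w)=L_{w,\tau}(\rho_w)\qquad\text{for every }\tau>0.
\end{equation}
We can now state the theorem of \citet{wang2023}, with its existence and uniqueness assertions made explicit.

\begin{theorem}\label{thm:main}
Suppose Conditions~\ref{cond:moment} and~\ref{cond:threshold} hold.
\begin{itemize}
\item[(i)] If $w$ is any minimizer of $H$ over $\cW$, then $\rho_w$ is the almost surely unique maximizer of $M$ over $\cP$, and $M(\rho_w)=H(w)$.
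\item[(ii)] The function $H$ has a minimizer on $\cW$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:proofmain} of the Supplementary Material. Its idea is as follows. A minimum is at most a weighted average, so no feasible rule has $M(\rho)>H(w)$. What must be shown is that every gain under $\rho_w$ reaches $H(w)$. Add $t>0$ to the $j$th weight and keep the threshold at $\tau_w$. Because $w$ minimizes $H$, the maximum of the Lagrangian increases by at least $tH(w)$. The original terms were already at their maximum, so the new term $tg_j$ must supply this amount. The new maximizer thus has $j$th gain at least $H(w)$. It may exceed the budget, but it decreases to $\rho_w$ as $t\downarrow0$, and the bound survives in the limit.

\begin{remark}
The priority-weighted criterion $\min_j a_j^{-1}g_j(\rho)$, with $a_j>0$, is covered by applying Theorem~\ref{thm:main} with $a_jb_j$ in place of $b_j$. After $w_j/a_j$ is renamed $w_j$, the conclusion is that the same expression $H$ should be minimized over $\{w\in[0,\infty)^d:\sum_ja_jw_j=1\}$. This is the rule given in Remark~1 of \citet{wang2023}.
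\end{remark}

\section{Discussion}

The maximin sampling rule can be verified by using one pointwise minimization twice, first at the optimal weights and then after increasing a single weight. The simplification comes from \eqref{eq:identity}. A rule that spends exactly the budget has the same Lagrangian value at every threshold, so one threshold can be used for both sets of weights. We never need to know how $\tau_w$ varies with $w$, or whether $H$ is differentiable.

The distribution of $V$ is unrestricted. In particular, the proof applies to an empirical distribution with estimated conditional variances. The rates at which rules estimated from a pilot sample approach the population rule are a separate question, for which we refer to Section~4 of \citet{wang2023}.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theexample}{S\arabic{example}}
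{\noindent\LARGE\bf Supplementary Material}

\section{Example for the issue with the norm topology}

The following example supports the comparison in the Introduction. It is not used in the proofs.

\begin{example}\label{ex:topology}
Let $V$ be uniform on $[0,1]$, $d=1$ and $\sigma_1=1$. If $\beta_k(v)$ is the $k$th binary digit of $v$, the rules $\varpi(1+\beta_k)/2$ are feasible, and any two of them are at $L_2$ distance $\varpi/\sqrt8$. Hence $\cP$ is not compact in the $L_2$ norm. Next, let $q_k$ equal $\varpi/k$ on $[0,1/k]$ and $\varpi$ elsewhere. These feasible rules converge in $L_2$ to the constant rule $\varpi$, but $E[1/q_k]=(2-1/k)/\varpi$ converges to $2/\varpi$. Hence $g_1$ is not continuous in that norm.
\end{example}

\section{Technical Details}

\subsection{Regularity Conditions}\label{sec:conditions}

\citet{wang2023} assume that the influence function is square integrable, which gives $E[\sigma_j^2]<\infty$. The rest of Condition~\ref{cond:moment} is needed to define the relative gains. Their Theorem~2 defines $\tau_w$ as the unique solution of the equation in Condition~\ref{cond:threshold}, whereas we require only that a solution exist.

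By bounded convergence, $\tau\mapsto E[\min\{1,\sigma_w/\tau\}]$ is continuous on $(0,\infty)$, with limits $P(\sigma_w>0)$ at zero and $0$ at infinity. Condition~\ref{cond:threshold} therefore holds whenever $P(\sigma_j>0)>\varpi$ for every $j$. This includes all problems with positive conditional variances and $\varpi<1$. When $\varpi=1$, the rule $\rho=1$ maximizes every gain and no threshold is needed.

\subsection{Proof of Lemma~\ref{lem:pointwise}}\label{sec:prooflemma}

\begin{proof}
Up to a finite additive constant, $L_{w,\tau}(\rho)$ equals $-E[\sigma_w^2/\rho+\tau^2\rho]$. For $a\ge0$, the function $x\mapsto a^2/x+\tau^2x$ is strictly decreasing on $[0,a/\tau]$ and strictly increasing on $[a/\tau,\infty)$. Its unique minimizer on $[0,1]$ is thus $\min\{1,a/\tau\}$, and the minimum lies between $0$ and $a^2+\tau^2$. Take $a=\sigma_w(V)$ and integrate, using $E[\sigma_w^2]<\infty$.
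\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{proof}[Proof of (i)]
Let $w$ minimize $H$, and write $\tau=\tau_w$ and $L=L_{w,\tau}$. By Lemma~\ref{lem:pointwise} and \eqref{eq:identity}, $H(w)$ is finite and
\begin{equation}\label{eq:upper}
L(\rho)\le H(w)\qquad\text{for every sampling rule }\rho,
\end{equation}
with equality only if $\rho=\rho_w$ almost surely. On $\cP$ we have $M\le\sum_jw_jg_j\le L$. Since $\rho_w\in\cP$, all assertions in (i) follow once we show that $g_j(\rho_w)\ge H(w)$ for every $j$.

Fix $j$ and $t>0$, and put
\[
u=\frac{w+te_j}{1+t}\in\cW,
\qquad
r_t=\min\left\{1,\ \frac{(\sigma_w^2+tb_j^{-1}\sigma_j^2)^{1/2}}{\tau}\right\}.
\]
By Lemma~\ref{lem:pointwise}, $r_t$ maximizes $L_{w+te_j,\tau}=L+tg_j$ over all sampling rules. Therefore
\begin{align*}
(1+t)H(w)&\le(1+t)H(u) &&\text{because $w$ minimizes $H$,}\\
&=L(\rho_u)+tg_j(\rho_u) &&\text{by \eqref{eq:identity} and $E[\rho_u]=\varpi$,}\\
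&\le L(r_t)+tg_j(r_t) &&\text{because $r_t$ maximizes $L+tg_j$,}\\
&\le H(w)+tg_j(r_t) &&\text{by \eqref{eq:upper}.}
\end{align*}
Hence $g_j(r_t)\ge H(w)$. As $t\downarrow0$, we have $r_t\downarrow\rho_w$ and $\sigma_j^2/r_t\uparrow\sigma_j^2/\rho_w$ pointwise in $[0,\infty]$; where $\sigma_j=0$, both ratios are zero. The monotone convergence theorem gives $g_j(\rho_w)=\lim_{t\downarrow0}g_j(r_t)\ge H(w)$.
\end{proof}

The statement in \citet{wang2023} presupposes part (ii). We prove it for completeness.

\begin{proof}[Proof of (ii)]
For every $w\in\cW$,
\[
H(w)=\sup\Big\{\sum_{j=1}^dw_jg_j(\rho):\ \rho\in\cP,\ \inf\rho>0\Big\}.
\]
Indeed, $H(w)$ is an upper bound by Lemma~\ref{lem:pointwise} and \eqref{eq:identity}. It is approached as $\epsilon\downarrow0$ by the feasible rules $\rho=(1-\epsilon)\rho_w+\epsilon\varpi$, for which $E[\sigma_w^2/\rho]\le(1-\epsilon)^{-1}E[\sigma_w^2/\rho_w]$. Each function in the supremum is linear in $w$ with finite coefficients. Thus $H$ is lower semicontinuous and attains its minimum on the simplex $\cW$.
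\end{proof}

\end{document}
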